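# Robust Optimization under Budgeted-Ellipsoidal Uncertainty without Fixations or Duality

Claude

*Autonomous unpublished manuscript*

**Abstract** Kurtz reduced robust combinatorial problems under uncorrelated budgeted-ellipsoidal uncertainty to classical problems. For the discrete variant he showed that, for every fixed budget, the robust problem is solvable in polynomial time if the deterministic problem is solvable in polynomial time for all cost vectors. We give a short proof which rests on one elementary inequality. It fixes no variables, uses no large constants and never decreases a cost. It therefore also covers the shortest path problem and the minimum $s$-$t$ cut problem with non-negative nominal costs. For the convex variant we replace Lagrangian duality by the scaling of a single scenario. Finally, we verify that one known reduction from the two-scenario problem gives *NP*-hardness of both variants for several problems when correlations are allowed.

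**Keywords** Robust Optimization · Combinatorial Optimization · Budgeted-Ellipsoidal Uncertainty · Complexity

## 1 Introduction

Let $X\subseteq\{0,1\}^n$ be a non-empty set of feasible solutions, e.g. the incidence vectors of the paths or the spanning trees of a graph. For a known cost vector $c$ the deterministic problem is

$$\min_{x\in X}\ c^\top x. \tag{1}$$

If we only know that $c$ belongs to a set $U\subset\mathbb R^n$, then protecting against the worst case means solving

$$\min_{x\in X}\ \max_{c\in U}\ c^\top x. \tag{2}$$

Whether an efficient algorithm for (1) yields one for (2) depends on $U$; see [5] for a survey. Two scenarios already make many tractable problems *NP*-hard [1,2,8]. For budgeted uncertainty, where at most $\Gamma$ costs leave their nominal value, Bertsimas and Sim [3] showed that $n+1$ deterministic problems suffice. For axis-parallel ellipsoids a pseudo-polynomial reduction [4] and an approximation scheme [12] are known.

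Kurtz [9] combined the last two models by imposing a discrete or a convex budget on the axes of an ellipsoid. His two theorems concern uncorrelated, i.e. axis-parallel, ellipsoids. The first, which is our main subject, states that in the discrete variant Problem (2) is polynomially solvable for fixed $\Gamma$ if Problem (1) is polynomially solvable for every cost vector. The second reduces the convex variant to one deterministic problem and one ellipsoidal problem. We prove both in full. The only earlier proofs we know of are those in [9].

The proof of the first theorem in [9] guesses the $\Gamma$ longest axes used by an optimal solution and then *enforces* the guess. Some variables are fixed to one and others to zero, and the fixations are simulated by adding $\pm M$ to the costs. Such an argument has to bound $M$ and to discard infeasible fixations. It also has to ensure that all solutions of a subproblem have the same worst-case deviation, which requires attention to ties and to guesses with fewer than $\Gamma$ elements.

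We keep the guess, and hence the order $n^\Gamma$ of the number of subproblems, but show that nothing has to be enforced. Every guess, right or wrong, gives an affine upper bound on the robust objective which is valid on all of $\{0,1\}^n$. The right guess gives a bound which is tight at an optimal solution. All of the steps just listed then disappear. Since no cost is decreased, we also need a weaker assumption on Problem (1).

The proof of the second theorem in [9] dualizes the budget constraint, solves the relaxed inner problem and then determines the optimal multiplier. We read off the robust objective directly.

Our arguments have several precedents. Writing a robust objective as a minimum of few affine functions is the method of [3]. Inequality (8) below is of the same kind as the linear upper bounds for submodular functions in [11], which are used for minimization in [7]. For $\Gamma=1$ the objective in the discrete variant is a linear term plus a bottleneck term, a classical problem studied e.g. in [10]. None of these results is needed in our proofs of the two theorems.

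Section 2 treats the discrete variant and Section 3 the convex variant. In Section 4 we give a joint proof of the two results of [9] which show that, for fixed $\Gamma$, correlations lead to *NP*-hard problems.

## 2 Discrete Budgeted-Ellipsoidal Uncertainty

Let $c_0\in\mathbb R^n$ be a center, $v_1,\dots,v_n$ an orthonormal basis and $l_1,\dots,l_n>0$ the axis-lengths. The corresponding ellipsoid is

$$E=\Big\{c_0+\sum_{i=1}^n\mu_iv_i \ \Big|\ \mu\in B\Big\},\qquad B=\Big\{\mu\in\mathbb R^n\ \Big|\ \sum_{i=1}^n(\mu_i/l_i)^2\le1\Big\}.$$

For a positive integer $\Gamma$, the discrete budgeted-ellipsoidal set $E^d_\Gamma$ consists of the points of $E$ for which at most $\Gamma$ of the $\mu_i$ are non-zero. We study

$$\min_{x\in X}\ \max_{c\in E^d_\Gamma}\ c^\top x. \tag{3}$$

In statements on running times, $c_0$ and the semi-axes $l_iv_i$ are rational vectors.

### 2.1 The Uncorrelated Case

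The ellipsoid is called *uncorrelated* if each $v_i$ is the $i$-th unit vector, so that the scenarios have the form $c_0+\mu$. For $x\in\{0,1\}^n$ and $\mu\in B$ the Cauchy–Schwarz inequality gives

$$\mu^\top x=\sum_{i=1}^n\frac{\mu_i}{l_i}\,l_ix_i\ \le\ s(x):=\sqrt{\sum_{i=1}^n l_i^2x_i}. \tag{4}$$

Equality holds for the vector $\mu^x\in B$ given by

$$\mu^x_i=l_i^2x_i/s(x)\qquad(\mu^x=0\text{ if }x=0). \tag{5}$$

The following statement contains Theorem 1 of [9].

**Theorem 1** *For an uncorrelated ellipsoid, Problem (3) reduces to at most $(n+1)^\Gamma$ deterministic problems over $X$, whose cost vectors are vertices of the box $[c_0,c_0+l]$. In particular, for each fixed $\Gamma$ it can be solved in polynomial time if Problem (1) can be solved in polynomial time for every cost vector, or just for every cost vector $c\ge c_0$.*

*Proof* Order the indices such that $l_1\ge\dots\ge l_n$. For $x\in\{0,1\}^n$ let $\bar x$ arise from $x$ by setting all entries after the $\Gamma$-th one to one (nothing changes if $x$ has fewer than $\Gamma$ ones). For example, if $\Gamma=2$ and $x=(0,1,0,1,0,0,1)$, then $\bar x=(0,1,0,1,1,1,1)$. The vector $\bar x$ is determined by at most $\Gamma$ positions. Listing these, we obtain the set $Y=\{\bar x\mid x\in\{0,1\}^n\}$, and $|Y|\le(n+1)^\Gamma$.

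Apply (4) and (5) to the coordinates in each possible support $J$ of $\mu$. This shows that the objective of (3) is

$$f(x)=c_0^\top x+r(x),\qquad r(x)=\max_{|J|\le\Gamma}\sqrt{\sum_{i\in J}l_i^2x_i}. \tag{6}$$

By the ordering, the maximum is attained at the first $\Gamma$ ones of $x$, or at all of them if there are fewer. Hence $f$ is easy to evaluate, and $r(\bar x)=r(x)$.

For all $x,y\in\{0,1\}^n$ and $|J|\le\Gamma$, subadditivity of the square root yields

$$\sqrt{\sum_{i\in J}l_i^2x_i}\ \le\ \sqrt{\sum_{i\in J}l_i^2y_i+\sum_{i:\,y_i=0}l_i^2x_i}\ \le\ r(y)+\sum_{i:\,y_i=0}l_ix_i. \tag{7}$$

With the cost vector $c(y)$ defined by $c(y)_i=(c_0)_i+l_i(1-y_i)$ it follows that

$$f(x)\ \le\ c(y)^\top x+r(y). \tag{8}$$

For $y=\bar x$ this is an equality, because $r(\bar x)=r(x)$, and $x\le\bar x$ implies $c(\bar x)^\top x=c_0^\top x$.

Now compute for every $y\in Y$ a minimizer $x^y$ of $c(y)^\top x$ over $X$. If $x^*$ is optimal for (3) and $y=\overline{x^*}$, then

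$$f(x^y)\ \le\ c(y)^\top x^y+r(y)\ \le\ c(y)^\top x^*+r(y)\ =\ f(x^*).$$

Hence a solution $x^y$ with the smallest value of $f$ is optimal. ∎

*Remark 1* The values of $f$ can be compared exactly in rational arithmetic. A comparison asks for the sign of $d+\sqrt p-\sqrt q$ with rational $d,p,q\ge0$. Put $e=q-p-d^2$. The sign is positive if $e<0$, and otherwise it is the sign of $4d^2p-e^2$.

If the ellipsoid is given by a rational diagonal matrix, then only the numbers $l_i^2$ need be rational. In this case we replace $l_i$ by the larger number $1+l_i^2$ in the definition of $c(y)$. Inequality (8) and its equality case remain valid, so the polynomial-time statement holds for this encoding too.

The shortest path problem and the minimum $s$-$t$ cut problem in general graphs are *NP*-hard for arbitrary costs, since they then contain the longest path problem and the maximum cut problem. Unless $P=NP$, they therefore do not satisfy the assumption of [9, Theorem 1]. They do satisfy ours if $c_0\ge0$.

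**Corollary 1** *For an uncorrelated ellipsoid with center $c_0\ge0$ and for each fixed $\Gamma$, Problem (3) can be solved in polynomial time for the shortest path problem and the minimum $s$-$t$ cut problem.*

*Proof* Every cost vector $c\ge c_0$ is non-negative, so Theorem 1 applies. ∎

## 3 Convex Budgeted-Ellipsoidal Uncertainty

The convex budgeted-ellipsoidal set $E^c_\Gamma$ consists of the points of $E$ with $\sum_{i=1}^n|\mu_i|\le\Gamma$. The robust problem is now

$$\min_{x\in X}\ \max_{c\in E^c_\Gamma}\ c^\top x. \tag{9}$$

### 3.1 The Uncorrelated Case

The following statement is Theorem 2 of [9]. Here $\Gamma$ may be any non-negative number and may be part of the input.

**Theorem 2** *For an uncorrelated ellipsoid $E$, Problem (9) reduces to one deterministic problem over $X$ and one min-max problem over $X$ with uncertainty set $E$.*

*Proof* Let $x\in X$. Every scenario $c_0+\mu\in E^c_\Gamma$ satisfies $\mu^\top x\le\sum_i|\mu_i|\le\Gamma$, and $\mu^\top x\le s(x)$ by (4). The vector (5) satisfies $\sum_i|\mu^x_i|=(\mu^x)^\top x=s(x)$. After scaling it by $\Gamma/s(x)$ in case $s(x)>\Gamma$, it respects the budget and attains the smaller of the two bounds. Thus

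$$\max_{c\in E^c_\Gamma}c^\top x=\min\big\{c_0^\top x+\Gamma,\ \ c_0^\top x+s(x)\big\}.$$

It therefore suffices to minimize each of the two terms over $X$ and to return the minimizer with the smaller value. The first task is Problem (1) with costs $c_0$. By (4) and (5), the second is Problem (2) with $U=E$. ∎

## 4 Correlated Budgeted-Ellipsoidal Uncertainty

For general ellipsoids and fixed $\Gamma$, Propositions 1 and 4 of [9] establish hardness of the two variants by two different reductions. The first uses a thin ellipsoid around a segment, an idea which Kurtz attributes to Ilyina [6], and refers to [6] for the verification. We carry out the verification and observe that, after scaling, the same ellipsoid serves for both variants.

We start from the same known fact as [9]. Given $a,b\in\mathbb Z^n$, it is *NP*-hard to minimize $g(x)=\max\{a^\top x,b^\top x\}$ over $X$ for the shortest path, spanning tree and assignment problems [8], for the minimum $s$-$t$ cut problem [1], and for $X=\{0,1\}^n$ [2].

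**Proposition 1** *For each fixed integer $\Gamma\ge1$, Problems (3) and (9) with general ellipsoids are NP-hard for each of these five problems.*

*Proof* We may assume $a\ne b$. Otherwise we pass to the pair $2a$ and $2a+(1,0,\dots,0)^\top$, whose optimal solutions minimize $a^\top x$. Put

$$\rho=1/\|a-b\|_1,\qquad c_0=\tfrac\rho2(a+b),\qquad w_1=\tfrac\rho2(a-b).$$

By the Gram–Schmidt procedure without normalization, extend $w_1$ in polynomial time to a rational orthogonal basis $w_1,\dots,w_n$, scaled such that $\|w_i\|_1=\rho/n$ for $i\ge2$. Let $E$ have center $c_0$ and semi-axes $l_iv_i=w_i$, and let $U$ be $E^d_\Gamma$ or $E^c_\Gamma$.

The points $\rho a$ and $\rho b$ are the ends of the first axis, and $l_1\le1\le\Gamma$, so both lie in $U$. Moreover $U\subseteq E$ and $c_0^\top x+|w_1^\top x|=\rho\,g(x)$. For every $x\in X$ we obtain

$$\rho\,g(x)\ \le\ \max_{c\in U}c^\top x\ \le\ c_0^\top x+\sum_{i=1}^n|w_i^\top x|\ <\ \rho\,\big(g(x)+1\big).$$

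Since $g$ takes integer values, every optimal solution of the robust problem minimizes $g$. ∎

## 5 Conclusion

Both reductions for uncorrelated budgeted-ellipsoidal uncertainty come from writing the robust objective as a minimum of simpler functions. In the discrete variant these are the affine functions in (8), and in the convex variant there are only two functions. The only tools are the Cauchy–Schwarz inequality and subadditivity of the square root. In the discrete variant the subproblems keep the feasible set and only raise costs, which extends the result to shortest paths and minimum cuts with non-negative nominal costs. As in [9], the degree of the polynomial in Theorem 1 grows with $\Gamma$, so it gives no polynomial bound when $\Gamma$ is part of the input.

## References

1. Aissi, H., Bazgan, C., Vanderpooten, D.: Complexity of the min-max (regret) versions of min cut problems. Discrete Optimization **5**, 66–73 (2008)
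2. Baumann, F., Buchheim, C., Ilyina, A.: A Lagrangean decomposition approach for robust combinatorial optimization. Tech. rep., Optimization Online (2015)
3. Bertsimas, D., Sim, M.: Robust discrete optimization and network flows. Mathematical Programming **98**(1-3), 49–71 (2003)
4. Bertsimas, D., Sim, M.: Robust discrete optimization under ellipsoidal uncertainty sets. Tech. rep. (2004)
5. Buchheim, C., Kurtz, J.: Robust combinatorial optimization under convex and discrete cost uncertainty. EURO Journal on Computational Optimization **6**(3), 211–238 (2018)
6. Ilyina, A.: Combinatorial optimization under ellipsoidal uncertainty. Ph.D. thesis, TU Dortmund University (2017)
7. Iyer, R., Jegelka, S., Bilmes, J.: Fast semidifferential-based submodular function optimization. In: International Conference on Machine Learning (2013). arXiv:1308.1006
8. Kouvelis, P., Yu, G.: Robust Discrete Optimization and Its Applications. Springer (1996)
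9. Kurtz, J.: Robust combinatorial optimization under budgeted-ellipsoidal uncertainty. EURO Journal on Computational Optimization **6**(4), 315–337 (2018)
10. Minoux, M.: Solving combinatorial problems with combined min-max-min-sum objective and applications. Mathematical Programming **45**, 361–372 (1989)
11. Nemhauser, G.L., Wolsey, L.A., Fisher, M.L.: An analysis of approximations for maximizing submodular set functions I. Mathematical Programming **14**, 265–294 (1978)
12. Poss, M.: Robust combinatorial optimization with knapsack uncertainty. Discrete Optimization **27**, 88–102 (2018)
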